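# Model Copies and Memory in Dual Control based on Gain Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual control based on gain scheduling, the controller is fixed before exploration as a linear fractional function of the future model update. We ask how large an update it can absorb if it contains $k$ copies of that update. We consider constant real perturbations, linear time-invariant state feedback, and a controllable nominal model with controllability index $\nu\ge k$. With controller memory, the largest update compatible with a decay rate $\rho$ is of order $\rho^{\lfloor \nu/(k+1)\rfloor}$. Without memory it is of order $\rho^{\nu-k}$, for single-input and generic multi-input models. Both laws hold up to factors polynomial in the state dimension and in the conditioning of the nominal model's normal form, and both are attained by explicit controllers. Designs with a common Lyapunov function cannot exceed order $\rho^{\nu-1}$.

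## I. Introduction

A dual controller has to learn a system and regulate it [1]. A tractable approach is to explore first and apply a robust controller afterwards, choosing the exploration by predicting the uncertainty it will leave [2], [3]. Venkatasubramanian, Köhler, Berberich and Allgöwer [4] observed that exploration also moves the estimate, and treated this update as a scheduling block $\Delta_s$. Their controller is a formula in $\Delta_s$ that is computed in advance, so no redesign is needed after exploration. Excitation guarantees were added in [5].

The formula in [4] contains one copy of $\Delta_s$ and has no states. Giving the controller one copy of the plant's scheduling block is classical [6], [7]. The usual certificates, including those with full block multipliers [8], allow the parameter to vary arbitrarily in time. In dual control, however, $\Delta_s$ is constant once exploration ends. Scherer and Köse [9] exploit constant parameters through dynamic scalings and obtain convex sufficient conditions. Poussot-Vassal [10] optimizes linear fractional controllers numerically and leaves the choice of the number of copies open. To our knowledge, the benefit of a given number of copies has not been quantified.

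Without scheduling, the accuracy needed for stabilization can be exponentially demanding in the controllability index [11], [12]. Nonlinear dynamic feedback can stabilize any compact set of stabilizable systems [13], but this gives up the linear closed loop on which the guarantees of [4] rest.

We therefore ask: *how much of the benefit of redesign can a precomputed linear controller with $k$ copies of $\Delta_s$ retain?* We determine the exponent in the decay rate for controllers with memory, and for memoryless controllers when the nominal model is single-input or generic. The two converse bounds assume no Lyapunov function or multiplier class. Since the size of $\Delta_s$ is set by the initial uncertainty, the results tell how informative the *initial* data must be. For an explicit plant with $n$ states, a design certified as in [4] needs initial information of at least $4^n$, whereas one copy with memory needs $2^n$, both up to polynomial factors.

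Section II formulates the question and Section III collects the tools. Section IV presents the controller, the main theorems and a discussion. Section V concludes.

## II. Problem Statement

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For $\phi=(x,u)\in\mathbb R^{n+m}$, let $\Pi_x\phi=x$ and $\Pi_u\phi=u$. Unit coordinate vectors are denoted by $e$ with a subscript.

*Setting.* Let $(\hat A_0,\hat B_0)$ and $(\hat A_T,\hat B_T)$ be the estimates of $(A_{tr},B_{tr})$ before and after exploration. As in [4], put

$$\Delta_s=[\hat A_T-\hat A_0\;\;\hat B_T-\hat B_0],\qquad \Delta_u=[A_{tr}-\hat A_T\;\;B_{tr}-\hat B_T].$$

Both blocks are real and constant, and the plant is

$$x_{t+1}=\big([\hat A_0\;\;\hat B_0]+\Delta_s+\Delta_u\big)\phi_t+w_t. \tag{1}$$

A *controller of type $(k,q)$* has $k$ copies of $\Delta_s$ and a state $\eta_t\in\mathbb R^q$:

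$$\begin{bmatrix}u_t\\ \eta_{t+1}\end{bmatrix}=K_0\begin{bmatrix}x_t\\ \eta_t\end{bmatrix}+L\omega_t,\qquad \omega_t=(I_k\otimes\Delta_s)\Big(R\begin{bmatrix}x_t\\ \eta_t\end{bmatrix}+E\omega_t\Big). \tag{2}$$

The real matrices $K_0,L,R,E$ are chosen before exploration. The controller is *well-posed* at $\Delta_s$ if $I-(I_k\otimes\Delta_s)E$ is invertible. Type $(0,q)$ is robust control without scheduling. The controller of [4],

$$u_t=Kx_t+K_s\Delta_s\phi_t, \tag{3}$$

has type $(1,0)$.

*Control goal.* Fix a decay rate $\rho\in(0,1]$. A controller *succeeds* at $(\Delta_s,\Delta_u)$ if it is well-posed and all closed-loop eigenvalues have modulus less than $\rho$. It *tolerates* $(r_s,r_u)$ if it succeeds whenever $\|\Delta_s\|\le r_s$ and $\|\Delta_u\|\le r_u$. We seek the radii that each type can tolerate. By scaling, this is also the problem of ordinary stabilization around $\rho^{-1}(\hat A_0,\hat B_0)$.

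## III. Preliminaries

### A. Uncertainty bound and normal form

Let $D_T\succeq D_0\succ0$ be the scaled Gram matrices of the data after and before exploration, as defined in [4]. By [2, Lemma 3.1] and [4, Prop. 1], each of the inequalities

$$(\Delta_s+\Delta_u)^\top(\Delta_s+\Delta_u)\preceq D_0^{-1},\qquad \Delta_u^\top\Delta_u\preceq D_T^{-1} \tag{4}$$

holds with a prescribed credibility, under Gaussian noise and a uniform prior. We use (4) only as a deterministic description of the pairs that a design must handle.

**Assumption 1.** The pair $(\hat A_0,\hat B_0)$ is controllable and $\hat B_0$ has full column rank.

Let $\nu_1,\dots,\nu_m$ be its controllability indices and $\nu=\max_c\nu_c$. For single-input pairs, and for generic pairs, $\nu=\lceil n/m\rceil$.

By Brunovský's theorem [14], there are invertible matrices $W_x$ and $W=\left[\begin{smallmatrix}W_x&0\\ *&*\end{smallmatrix}\right]$ such that

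$$\hat\Theta=[\hat A\;\;\hat B]:=W_x[\hat A_0\;\;\hat B_0]W^{-1}$$

consists of $m$ shift chains. We label the coordinates of $\phi$ by $(c,a)$ with $1\le c\le m$ and $0\le a\le\nu_c$. The positions $a<\nu_c$ are states, $a=\nu_c$ is an input, and

$$(\hat\Theta\phi)_{c,a}=\phi_{c,a+1},\qquad 0\le a<\nu_c. \tag{5}$$

Define $\kappa=\max\{\|W_x\|\|W^{-1}\|,\ \|W_x^{-1}\|\|W\|\}$.

The substitution $\phi\mapsto W\phi$, $\Delta\mapsto W_x\Delta W^{-1}$ preserves the controller type, the form (3), well-posedness and the closed-loop eigenvalues. It changes $\|\Delta\|$ by at most a factor $\kappa$ in either direction. We therefore carry out all constructions and proofs in the normal form (5), where $\kappa=1$.

In this form, the update $\Delta_s=\Pi_x-\hat\Theta$ has norm at most $2$ and gives the plant $x_{t+1}=x_t+w_t$. Hence success at all $(\Delta_s,0)$ with $\|\Delta_s\|\le r_s$ requires

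$$r_s<2. \tag{6}$$

### B. Responses to a predicted disturbance

Let $G(z)=z\Pi_x-\hat\Theta$. The first lemma gives a finite response to a disturbance that will arrive after $s$ steps.

**Lemma 1.** For each $s\in\{0,\dots,\nu\}$ there is a matrix $\Psi_s(z)=\sum_{d=1}^{\nu}\Psi_{s,d}z^{-d}$ with $\|\Psi_{s,d}\|\le1$ and $G\Psi_s=z^{-s}I$.

*Proof.* For $0\le i<\nu_c$, define

$$\Psi_s(z)e_{c,i}=\begin{cases}\displaystyle\phantom{-}\sum_{a=0}^{i}z^{-(s+i+1-a)}e_{c,a},& s+i<\nu_c,\\[3mm] \displaystyle-\sum_{a=i+1}^{\nu_c}z^{-(s+i+1-a)}e_{c,a},& s+i\ge\nu_c.\end{cases} \tag{7}$$

The delay $d=s+i+1-a$ lies in $[s+1,\nu_c]$ in the first case and in $[1,s]$ in the second. Since $(G\phi)_{c,a}=z\phi_{c,a}-\phi_{c,a+1}$, both sums telescope under $G$ to $z^{-s}e_{c,i}$. For fixed $s$ and $d$, the indices $a$ and $i$ determine each other. Thus each row and column of $\Psi_{s,d}$ has at most one nonzero entry, equal to $\pm1$. ∎

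### C. A bound for zero-free polynomials

Bounding a robustness margin through an interpolation constraint is classical [15]. The next lemma does this for a characteristic polynomial of higher degree in a real parameter. It uses Bernstein's inequality [16]: a complex trigonometric polynomial $p$ of degree at most $N$ satisfies $\max|p'|\le N\max|p|$ on the real line.

**Lemma 2.** Let $N\ge1$ and $\Lambda>0$. Let $P(\tau,\delta)$ be a polynomial of degree at most $N$ in $\delta$ with no zero in $\{\tau\in\mathbb C:|\tau|<\Lambda\}\times[-1,1]$. If $P(\tau,1/\tau)\to0$ as $\tau\to0$, then $\Lambda\le11N^2$.

*Proof.* Write

$$Q(\tau,\delta)=\frac{P(\tau,\delta)}{P(\tau,0)}=\sum_{j\ge0}Q_j(\delta)\tau^j.$$

Each $Q_j$ is a polynomial of degree at most $N$. Let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]$.

**Part I.** We bound $Q_j$ in terms of $Q_0$. The zero-free set is convex, so $Q$ has a continuous logarithm $\ell(\tau,\delta)=\sum_j\ell_j(\delta)\tau^j$ there, holomorphic in $\tau$, with $\ell(\tau,0)=0$.

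For fixed $\tau$, factor $Q=\prod_{i=1}^N(1-\mu_i\delta)$, allowing $\mu_i=0$. As $\delta$ moves from $0$ to a point of $[-1,1]$, each factor follows a line segment that avoids the origin. Its argument therefore changes by less than $\pi$, and $|\operatorname{Im}\ell|\le\pi N$.

For $j\ge1$ and $0<\lambda<\Lambda$, Fourier's formula gives, with a suitable phase $\theta_0$,

$$|\ell_j(\delta)|\lambda^j=\frac1\pi\int_0^{2\pi}\operatorname{Im}\ell(\lambda e^{\mathrm i\theta},\delta)\cos(j\theta+\theta_0)\,d\theta\le4N.$$

Let $\lambda\uparrow\Lambda$ and use $Q=Q_0\exp\big(\sum_{j\ge1}\ell_j\tau^j\big)$. This yields $\|Q_j\|_\infty\le\alpha_j\|Q_0\|_\infty$, where

$$\sum_{j\ge0}\alpha_jy^j=\exp\frac{4Ny}{\Lambda-y},\qquad0\le y<\Lambda. \tag{8}$$

**Part II.** Let $(Sp)(\delta)=(p(\delta)-p(0))/\delta$. For $i\ge0$, the coefficient of $\tau^{-i}$ in $Q(\tau,1/\tau)$ equals the coefficient of $\delta^i$ in $\sum_{j=0}^NS^jQ_j$. By hypothesis all these coefficients vanish, so

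$$Q_0=-\sum_{j=1}^NS^jQ_j. \tag{9}$$

If $\deg p\le N$ and $|\theta|\le\pi/2$, Bernstein's inequality gives

$$|p(\sin\theta)-p(0)|\le N|\theta|\,\|p\|_\infty\le\tfrac{\pi N}{2}|\sin\theta|\,\|p\|_\infty.$$

Hence $\|Sp\|_\infty\le y\|p\|_\infty$ with $y=\pi N/2$. If $\Lambda\le y$, we are done. Otherwise (8), (9) and $Q_0(0)=1$ give $\exp\big(4Ny/(\Lambda-y)\big)\ge2$. Thus $\Lambda\le y(1+4N/\ln2)\le11N^2$. ∎

## IV. Dual Control with $k$ Copies

Section IV-A constructs the controller. Section IV-B proves its guarantees and the converse bounds, and Section IV-C compares them with [4].

### A. Proposed Algorithm

Since $\Delta_s$ is constant, the controller can apply it to a forecast of $\phi$ and obtain a forecast of the model error. We let copy $l$ look $s_l$ steps ahead, for integer *leads*

$$0=s_0<s_1<\dots<s_k\le\nu,\qquad s_{k+1}:=\nu+1.$$

The plant itself acts as copy $0$. The leads partition $\{1,\dots,\nu\}$ into the sets $\mathcal I_l=\{d\ge1:s_l\le d<s_{l+1}\}$. We call $b=\max_l(s_{l+1}-s_l-1)$ the *gap*.

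With the matrices (7), define

$$\Psi^{(d)}=[\Psi_{s_0,d}\;\cdots\;\Psi_{s_k,d}],\qquad \Psi(z)=\sum_{d=1}^\nu\Psi^{(d)}z^{-d},\qquad M_l(z)=\sum_{d\in\mathcal I_l}\Psi^{(d)}z^{-(d-s_l)}.$$

For $v=(v^0,\dots,v^k)$ with $v^l\in\mathbb C^n$, we then have

$$\Psi=\sum_{l=0}^kz^{-s_l}M_l,\qquad G\Psi v=\sum_{l=0}^kz^{-s_l}v^l. \tag{10}$$

After measuring $x_t$, the controller computes

$$v^0_{t-1}=x_t-\hat\Theta\phi_{t-1}-\sum_{l=1}^kv^l_{t-1-s_l}, \tag{11a}$$

$$v^l_{t-1}=\Delta_s\sum_{d\in\mathcal I_l}\Psi^{(d)}v_{t-1-(d-s_l)},\qquad l=1,\dots,k, \tag{11b}$$

$$u_t=\Pi_u\sum_{d=1}^\nu\Psi^{(d)}v_{t-d}. \tag{11c}$$

This has the form (2), with $\eta_t=(\phi_{t-1},v_{t-2},\dots,v_{t-1-\nu})$ and $\omega_t=(v^1_{t-1},\dots,v^k_{t-1})$. Reconstructing a disturbance and passing it through a prescribed response is the idea of system level synthesis [17]. The additional step here is to split that response among the copies.

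The role of the gap can be read from (11b). A change in the planned trajectory waits at most $b$ steps before it reaches a lead, where it is multiplied by $\Delta_s$. This suggests a decay rate of about $\|\Delta_s\|^{1/b}$, and hence evenly spaced leads.

> **Algorithm 1: Gain scheduling with evenly spaced leads**
>
> 1. From the initial data, compute $(\hat A_0,\hat B_0)$ and its normal form (5).
> 2. Given a budget of $k$ copies, set $\beta=\lfloor\nu/(k+1)\rfloor$. Take as leads all multiples of $\beta+1$ in $[0,\nu]$, and form the matrices $\Psi^{(d)}$.
> 3. Explore, for example as in [4] or [5], and compute $\Delta_s$.
> 4. Insert $\Delta_s$, in normal-form coordinates, into (11) and apply the controller.

Since $(k+1)(\beta+1)>\nu$, the algorithm uses at most $k$ copies. Its gap is at most $\beta$, and the controller does not depend on $\rho$.

### B. Theoretical analysis

The first theorem shows that Algorithm 1 has the optimal exponents among all controllers (2) with $k$ copies.

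**Theorem 1.** Let Assumption 1 hold, let $0\le k\le\nu$ and $\rho\in(0,1]$, and put $\beta=\lfloor\nu/(k+1)\rfloor$.

(a) The controller of Algorithm 1 tolerates

$$r_s=\frac{\rho^{\beta}}{6\kappa\nu^{3/2}},\qquad r_u=\frac{\rho^{\nu}}{6\kappa\nu^{3/2}}. \tag{12}$$

For all these perturbations, the closed-loop transfer matrix from $w$ to $\phi$, in normal-form coordinates, has norm at most $3\nu^{3/2}\rho^{-\nu}$ on $|z|\ge\rho$.

(b) Suppose a controller of type $(k,q)$, with $q$ arbitrary, succeeds at all $(\Delta_s,0)$ with $\|\Delta_s\|\le r_s$ and at all $(0,\Delta_u)$ with $\|\Delta_u\|\le r_u$. Then

$$r_s\le11\kappa\nu^2\rho^{\beta},\qquad r_u\le11\kappa\nu^2\rho^{\nu}. \tag{13}$$

*Proof.* Part I proves (a). Part II derives a constraint on every closed-loop characteristic polynomial, and Part III combines it with Lemma 2.

**Part I.** We treat arbitrary leads, with the gap $b$ in place of $\beta$ in (12). Let $M$ stack $M_0,\dots,M_k$, and put $\gamma=\sqrt2\,\nu^{3/2}$. Lemma 1 gives $\|\Psi^{(d)}\|\le\sqrt{k+1}\le\sqrt{2\nu}$. Each $\Psi^{(d)}$ occurs once in $M$ and once in $\Psi$, so

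$$\|M(z)\|\le\gamma\rho^{-b},\qquad\|\Psi(z)\|\le\gamma\rho^{-\nu},\qquad|z|\ge\rho.$$

The matrix $E$ of the algebraic loop (11b) is a submatrix of $M(\infty)$. As $\gamma r_s<1$, the controller is well-posed.

Fix $|z|\ge\rho$ and $w\in\mathbb C^n$, and consider

$$v^0=\Delta_sM_0v+\Delta_u\Psi v+w,\qquad v^l=\Delta_sM_lv\quad(1\le l\le k). \tag{14}$$

The map acting on $v$ on the right has norm at most $\gamma(r_s\rho^{-b}+r_u\rho^{-\nu})=\sqrt2/3<1/2$. Hence (14) has a unique solution, and $\|v\|\le2\|w\|$.

Multiply equation $l$ by $z^{-s_l}$, sum, and use (10). Given the equations for $l\ge1$, the equation for $v^0$ is equivalent to

$$G\Psi v=(\Delta_s+\Delta_u)\Psi v+w. \tag{15}$$

This is the plant equation for $\phi=\Psi v$.

Now take a closed-loop solution in which every signal is $z^t$ times a constant amplitude. By (11a) and (10), $G(\phi-\Psi v)=0$. By (11c), $\Pi_u(\phi-\Psi v)=0$. Since $\hat A$ is nilpotent and $z\ne0$, it follows that $\phi=\Psi v$. The plant equation and (11b) then give (14).

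If $w=0$, we get $v=0$ and $\phi=0$, so the plant and controller states vanish. Thus $z$ is not a closed-loop eigenvalue. For general $w$, we get $\|\phi\|\le2\gamma\rho^{-\nu}\|w\|$. This proves (a).

**Part II.** We first bound $r_s$. By (6), we may assume $\beta\ge1$, and also $r_s>0$. Choose a chain of length $\nu$, suppress its label, and take

$$\Delta_s=\delta\,e_{\beta-1}e_0^\top,\qquad\Delta_u=0,\qquad\delta\in[-r_s,r_s].$$

In (2), $\omega=(I_k\otimes e_{\beta-1})y$ for a vector $y$ with $k$ entries. Put $\zeta=1/z$. The homogeneous closed-loop equations in the unknowns $(x,u,\eta,y)$ are

$$x=\zeta(\hat\Theta+\Delta_s)\phi,\qquad \begin{bmatrix}u\\ \eta\end{bmatrix}=\begin{bmatrix}I&0\\0&\zeta I\end{bmatrix}\Big(K_0\begin{bmatrix}x\\ \eta\end{bmatrix}+L\omega\Big),$$

$$y=\delta\,(I_k\otimes e_0^\top)\Big(R\begin{bmatrix}x\\ \eta\end{bmatrix}+E\omega\Big).$$

Let the polynomial $\chi(\zeta,\delta)$ be the determinant of this system. Eliminating $(u,y)$ gives

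$$\chi=\det\big(I-(I_k\otimes\Delta_s)E\big)\det(I-\zeta\mathcal A),$$

where $\mathcal A$ is the closed-loop matrix. Hence $\chi\ne0$ for $|\zeta|\le1/\rho$ and $\delta\in[-r_s,r_s]$.

The $\nu$ plant rows of the chosen chain involve only $\phi_0,\dots,\phi_\nu$. They annihilate the vector $g$ with entries

$$g_a=\zeta^{\nu-a}\quad(a<\beta),\qquad g_a=\zeta^{\nu-a}(1-\delta\zeta^\beta)\quad(a\ge\beta).$$

Their minor without the last column is $1-\delta\zeta^\beta=g_\nu$. By Cramer's rule, their maximal minors are therefore $\pm g_a$.

Only $k$ of the remaining rows contain $\delta$, and they do so affinely. Laplace expansion along the chain rows gives $\chi=\sum_ag_ah_a$, with polynomials $h_a$ of degree at most $k$ in $\delta$. Since $\nu\ge(k+1)\beta$, as $\zeta\to0$ we obtain

$$\chi(\zeta,\zeta^{-\beta})=\sum_{a<\beta}\zeta^{\nu-a}h_a(\zeta,\zeta^{-\beta})=O\big(\zeta^{\,\nu+1-(k+1)\beta}\big)\to0. \tag{16}$$

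**Part III.** The product of $\chi(\epsilon\zeta,\delta)$ over the $\beta$-th roots of unity $\epsilon$ is a polynomial in $\zeta^\beta$ and $\delta$. We may thus define a polynomial $P$ by

$$P(r_s\zeta^\beta,\delta)=\prod_{\epsilon^\beta=1}\chi(\epsilon\zeta,r_s\delta).$$

Its degree in $\delta$ is at most $\beta(k+1)\le\nu$. It has no zero with $|\tau|<r_s\rho^{-\beta}$ and $\delta\in[-1,1]$. By (16), $P(\tau,1/\tau)\to0$ as $\tau\to0$. Lemma 2 gives $r_s\rho^{-\beta}\le11\nu^2$.

At $\Delta_s=0$, the controller reduces to one of type $(0,q)$. The bound just proved, applied with $k=0$ and with $\Delta_u$ as the perturbation, gives $r_u\le11\nu^2\rho^\nu$. ∎

The second theorem shows what is lost when memory is limited.

**Theorem 2.** Let Assumption 1 hold, and let $0\le k\le\nu$ and $\rho\in(0,1]$.

(a) There is a controller of type $(k,0)$ that has the guarantees of Theorem 1(a) with $\nu-k$ in place of $\beta$. For $k=1$ it has the form (3).

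(b) Suppose a controller of type $(k,q)$ succeeds at all $(\Delta_s,0)$ with $\|\Delta_s\|\le r_s$. Then, for every integer $j\ge1$ with $(j-1)m+k(m+q)<n$,

$$r_s\le2\kappa(n+q)\rho^{\,j}. \tag{17}$$

For $q=0$, we have $r_s\le2\kappa n\rho^{\lceil n/m\rceil-k}$. The exponent in (a) is therefore optimal whenever $\nu=\lceil n/m\rceil$.

*Proof.* Parts I and II prove (a), and Part III proves (b).

**Part I.** We use a receding horizon law with terminal equality constraints, in the tradition of [18]. Given $x$, determine $p^0,\dots,p^k\in\mathbb R^{n+m}$ from

$$\Pi_xp^0=x,\qquad\Pi_xp^{j+1}=\hat\Theta p^j+\omega^j\quad(0\le j<k), \tag{18a}$$

$$p^j_{c,a}=0\quad\text{if }a+j\ge\nu_c\text{ and }(j=k\text{ or }a=0), \tag{18b}$$

together with $\omega^j=\Delta_sp^j$. Then apply $u=\Pi_up^0$.

First regard $\omega$ as given. Equation (18a) reads $p^{j+1}_{c,a}=p^j_{c,a+1}+\omega^j_{c,a}$, so it decouples along the diagonals on which $c$ and $a+j$ are constant. Exactly one entry of each diagonal is prescribed. If $a+j<\nu_c$, it is the first entry, given by $x$. Otherwise it is the last entry, given by (18b).

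Consequently $(p^0,\dots,p^{k-1})=Rx+E\omega$, where $E$ has entries $0,\pm1$ and at most $k$ nonzero entries in each row and column. Thus $\|E\|\le k$. The law has type $(k,0)$, and it is well-posed because $kr_s<1$. Write it as $u=K(\Delta_s)x$. For $k=0$ it is $u=0$. For $k=1$ it is $u=-\hat B^\top\Delta_s\phi$, which has the form (3).

**Part II.** We compare this law with (11) for the consecutive leads $s_l=l$, whose gap is $\nu-k$. Fix $|z|\ge\rho$ and $w\in\mathbb C^n$, let $v$ solve (14), and put

$$p^j=\sum_{d>j}z^{j-d}\Psi^{(d)}v,\qquad0\le j\le k,$$

with $\Psi^{(d)}=0$ for $d>\nu$. Then $p^0=\Psi v$, and $p^j=\sum_{l=j+1}^kz^{j-l}M_lv$ for $j<k$.

Comparing coefficients in (10) shows that $(\Pi_x\Psi^{(d+1)}-\hat\Theta\Psi^{(d)})v$ equals $v^d$ for $1\le d\le k$ and vanishes for $d>k$. Hence, for $j<k$,

$$\Pi_xp^{j+1}-\hat\Theta p^j=\sum_{l=j+1}^kz^{j-l}v^l=\Delta_sp^j.$$

So (18a) holds with $x=\Pi_xp^0$.

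Next suppose $a+j\ge\nu_c$. A term of (7) that contributes to $p^j_{c,a}$ has $d>j$, and thus $s+i=a+d-1\ge\nu_c$. It belongs to the second case of (7), which forces $a\ge1$ and $j<d\le s\le k$. This proves (18b).

By uniqueness in Part I, $\Psi v=(x,K(\Delta_s)x)$. Equation (15) becomes $(zI-\mathcal A)x=w$, where $\mathcal A$ is the closed-loop matrix of the memoryless law. As $w$ is arbitrary, $zI-\mathcal A$ is invertible. The transfer matrix is $w\mapsto\Psi v$, as in Theorem 1. This proves (a).

**Part III.** Let $r=\min\{r_s,1\}$, which we may assume positive. Take $\Delta_s=[Y\;\;0]$ with $Y\in\mathbb R^{n\times n}$ and $\|Y\|_F<r$. Let $\mathcal A(Y)$ be the closed-loop matrix. The smooth function $f(Y)=\frac1j\operatorname{tr}\mathcal A(Y)^j$ satisfies

$$|f(Y)|\le(n+q)\rho^j/j. \tag{19}$$

We show that its gradient cannot be small. Put $\boldsymbol\Delta=I_k\otimes\Delta_s$. The derivative of the controller matrix $K_0+L(I-\boldsymbol\Delta E)^{-1}\boldsymbol\Delta R$ in a direction $H$ is

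$$L(I-\boldsymbol\Delta E)^{-1}\big(I_k\otimes[H\;\;0]\big)(I-E\boldsymbol\Delta)^{-1}R=\sum_{l=1}^kL_lHR_l.$$

Here $L_l$ and $R_l$ do not depend on $H$, and each $L_l$ has $m+q$ rows. With $\mathcal B=\operatorname{diag}(\hat B,I_q)$, the derivative of $f$ is $\operatorname{tr}(\Gamma H)$, where

$$\Gamma=[\mathcal A^{j-1}]_{11}+\sum_{l=1}^kR_l\mathcal A^{j-1}\mathcal BL_l$$

and $[\cdot]_{11}$ is the plant-state block. The sum has rank at most $k(m+q)$.

Let $U$ be the permutation matrix that closes each chain of $\hat A$ into a cycle. The range of $U-\hat A$ lies in that of $\hat B$. Every undisturbed trajectory therefore satisfies $x_{t+1}=(U+Y)x_t+\hat B\tilde u_t$ for some $\tilde u_t$. It follows that the range of $[\mathcal A^{j-1}]_{11}-(U+Y)^{j-1}$ lies in the $(j-1)$-step reachable space of $(U+Y,\hat B)$, which has dimension at most $(j-1)m$.

Hence $\Gamma-(U+Y)^{j-1}$ has rank less than $n$. Evaluating $\Gamma$ on a unit vector in the kernel of this difference gives

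$$\|\nabla f(Y)\|_F=\|\Gamma\|_F\ge(1-\|Y\|_F)^{j-1}.$$

The solution of $\dot Y=\nabla f/\|\nabla f\|_F$ with $Y(0)=0$ satisfies $\|Y(\sigma)\|_F\le|\sigma|$, and so exists for $|\sigma|<r$. Along it, $f$ increases in total by at least

$$2\int_0^r(1-\sigma)^{j-1}d\sigma=\frac2j\big(1-(1-r)^j\big)\ge\frac{2r}{j}.$$

By (19), $r\le(n+q)\rho^j$. Since $r_s\le2r$ by (6), inequality (17) follows. For $q=0$, take $j=\lceil n/m\rceil-k$ if this is positive, and use (6) otherwise. ∎

A standard sign-switching argument shows that a common Lyapunov function cannot certify these improvements.

**Proposition 1.** Let Assumption 1 hold with $\nu\ge2$. Consider a linear controller of any fixed order whose matrices are arbitrary functions of $\Delta_s$. Suppose that, for one vector norm, all closed-loop matrices with $\|\Delta_s\|\le r_s$ and $\Delta_u=0$ have induced norm at most $\rho$. Then $r_s\le\kappa\rho^{\nu-1}$.

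*Proof.* Undisturbed trajectories are $O(\rho^t)$ even if $\Delta_s$ changes at every step. On a chain of length $\nu$, let $\Delta_s(t)=\pm r_se_{\nu-2}e_0^\top$. Then

$$(x_{t+\nu-1})_0=(x_{t+1})_{\nu-2}=(x_t)_{\nu-1}\pm r_s(x_t)_0.$$

At each time, choose the sign that makes the modulus at least $r_s|(x_t)_0|$. Starting from $(x_0)_0=1$, we obtain $|(x_{i(\nu-1)})_0|\ge r_s^i$ for all $i$. Hence $r_s\le\rho^{\nu-1}$ in the normal form. ∎

Finally, we express Theorem 1 in terms of the data.

**Corollary 1.** In the setting of Theorem 1, Algorithm 1 succeeds at every pair satisfying (4) if

$$\lambda_{\min}(D_0)\ge144\kappa^2\nu^3\rho^{-2\beta},\qquad\lambda_{\min}(D_T)\ge36\kappa^2\nu^3\rho^{-2\nu}.$$

Conversely, if some controller of type $(k,q)$ succeeds at every such pair, then

$$\lambda_{\max}(D_0)\ge\frac{\rho^{-2\beta}}{121\kappa^2\nu^4},\qquad\lambda_{\max}(D_T)\ge\frac{\rho^{-2\nu}}{121\kappa^2\nu^4}.$$

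*Proof.* From (4) and $D_T\succeq D_0$ we get $\|\Delta_u\|\le\lambda_{\min}(D_T)^{-1/2}$ and $\|\Delta_s\|\le2\lambda_{\min}(D_0)^{-1/2}$, so Theorem 1(a) applies.

Conversely, (4) holds for every $(\Delta_s,0)$ with $\|\Delta_s\|\le\lambda_{\max}(D_0)^{-1/2}$, and for every $(0,\Delta_u)$ with $\|\Delta_u\|\le\lambda_{\max}(D_T)^{-1/2}$. Apply Theorem 1(b). ∎

### C. Discussion

The initial and final data play different roles. For well-conditioned $D_0$ and $D_T$, the final information must be of order $\rho^{-2\nu}$ for every $k$. The initial information must be of order $\rho^{-2\lfloor\nu/(k+1)\rfloor}$, roughly the $(k+1)$-th root of the final requirement. No amount of exploration removes this initial requirement, because the converse already holds for $\Delta_u=0$. The requirement becomes independent of $\rho$ exactly at $k=\nu$.

The larger tolerance costs at most a polynomial factor in the gain from $w$ to $\phi$ in the normal form. Even for the known plant (5), a disturbance entering position $\nu-1$ of a longest chain appears at position $0$ after $\nu$ steps under any state feedback. Cauchy's estimate then bounds the peak gain on $|z|\ge\rho$ below by $\rho^{-\nu}$. Theorem 1(a) is within a factor $3\nu^{3/2}$ of this.

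For an example with ordinary stability as the goal, let $m=1$, let $U$ be the cyclic shift on $\mathbb R^n$, and take $(\hat A_0,\hat B_0)=(2U,2\hat B)$. Halving the closed-loop matrix gives the problem for $(U,\hat B)$ with $\rho=1/2$, $\nu=n$ and $\kappa\le2$. Let $D_0=d_0I$ and $D_T=d_TI$. The argument of Corollary 1 also applies to Theorem 2 and Proposition 1. Up to factors polynomial in $n$, we need $d_T\ge4^n$ in every case, and the requirement on $d_0$ is as follows.

| Controller | Required $d_0$ |
|---|---|
| No scheduling, any order | $4^n$ |
| Common Lyapunov function, including the design of [4] | at least $4^n$ |
| $k$ copies without memory | $4^{n-k}$ |
| One copy with memory | $2^n$ |
| $k$ copies with memory | $4^{n/(k+1)}$ |

For this plant, polynomial initial information takes on the order of $n/\log n$ copies with memory, and $n-O(\log n)$ copies without. The structure (3) has the best exponent available to type $(1,0)$, so a better exponent requires more copies or more states.

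The results have three limitations.

- They concern linear time-invariant controllers of the form (2), and they do not address the cost of exploration.
- The constant $\kappa$ can be large. The bounds are informative when $\rho$ is small, or when $\rho<1$, $\nu$ is large and $\kappa$ is moderate.
- We have not determined the optimal exponent for intermediate $q$, nor for $q=0$ when $\nu>\lceil n/m\rceil$. For $m=k=1$, inequality (17) shows that attaining the exponent $\lfloor n/2\rfloor$ as $\rho\to0$ needs at least $\lceil n/2\rceil-1$ states, whereas (11) uses $O(n^2)$.

## V. Conclusion

We determined, up to explicit factors independent of the decay rate, how large a constant model update a precomputed linear time-invariant controller can absorb around a controllable model. With memory, $k$ copies of the update reduce the exponent from $\nu$ to $\lfloor\nu/(k+1)\rfloor$. Without memory they reduce it to $\nu-k$, which is optimal for single-input and generic models. The exponent with memory is attained by applying the copies to forecasts at evenly spaced leads. The least controller order that attains it remains open.
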